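# The Worst Case of the Price-Directed Held-Karp Policy for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello proved that an affine *approximate linear program* (ALP) for the *traveling salesman problem* (TSP) gives exactly the Held-Karp bound, and suggested building tours from it with price-directed policies. We determine the worst case of the policy that re-optimizes the prices for every candidate city. For symmetric metric costs its ratio to the optimum is $\Theta(\log n)$, the same order as the nearest neighbor rule. The lower bound holds in the Euclidean plane, however ties are broken. For asymmetric costs satisfying the triangle inequality the ratio is $\Theta(n)$. We also give unbounded ratios for a policy with deeper lookahead, under a natural tie-breaking rule, and for a policy that samples each move from a single LP solution.

## 1 Introduction

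A lower bound on the cost-to-go of a dynamic program also defines a heuristic: take the action that minimizes the immediate cost plus the bound at the next state. When the bound comes from an ALP, this is called a *price-directed policy* [1]. Does a good bound give a good policy?

The TSP is a natural test, because its ALP bound is well understood. Toriello [12, 13] approximated the cost-to-go by an affine function of the set of unvisited cities, and proved that the resulting bound equals the Held-Karp bound under arbitrary costs. The conclusion of [13] proposes price-directed policies as a use for this formulation. Such policies have been tried for the deterministic problem [8] and for a version with stochastic costs [14].

For symmetric metric costs the bound is within a constant factor of the true cost-to-go at every state [2, 15], and a recent preprint obtains the sharp factor $3/2$ for paths [16]. Accuracy alone, however, limits the loss in each step only to a constant multiple of the optimum, which gives a guarantee linear in $n$. We know of no earlier sublinear guarantee for the policy and no earlier unbounded lower bound. The closest results concern the nearest neighbor rule, which ignores the cost-to-go. Its ratio is $\Theta(\log n)$ [9], even in the plane [4, 5].

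This paper makes two contributions:

i) We prove that with re-optimized prices and symmetric metric costs, the policy has ratio $\Theta(\log n)$. The upper bound is relative to the Held-Karp value. The lower bound is Euclidean and independent of tie-breaking.

ii) We analyze three variations: deeper lookahead, asymmetric costs, and a single LP solve per step.

The lower bound starts from the standard bad example for the path relaxation, in which the salesman and the depot lie on a long cycle. The relaxation pays for the entire cycle, even after the salesman has cleared a stretch of it. It then gives him almost no guidance, and we make him cross the cleared stretch many times, in a recursive pattern adapted from [4, 9]. The main work is to lead the policy into this situation and to make it leave chosen cities behind.

Section 2 defines the policy and records properties of the bound. Section 3 proves the main theorem, Section 4 treats the variations, and Section 5 lists open questions.

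## 2 Formulation and Preliminaries

Let $N=\{1,\dots,n\}$ be the cities, $0$ the depot, $c$ the arc costs and $z^*$ the optimal tour cost. In state $(i,U)$ the salesman is at $i$ and must visit $U$ before ending at $0$. In the initial state $(0,N)$ we regard the start as a coincident copy of the depot.

Put $h(i,\varnothing)=c_{i0}$. For $U\ne\varnothing$, take variables on the arcs from $U\cup i$ to $U\cup0$ other than $(i,0)$, and let

$$
\begin{aligned}
h(i,U)=\min_{x\ge0}\ &\textstyle\sum_{u,v}c_{uv}x_{uv}\\
\text{s.t. }&\textstyle\sum_v x_{uv}=1, && u\in U\cup i\\
&\textstyle\sum_u x_{uv}=1, && v\in U\cup 0\\
&\textstyle\sum_{u\notin S,\,v\in S}x_{uv}\ge1, && \varnothing\ne S\subseteq U.
\end{aligned}\tag{1}
$$

Then $h(0,N)$ is the Held-Karp bound $z_{HK}$.

**Theorem 1** ([13, Theorem 2])**.** *For arbitrary costs, $z_{HK}$ is the largest value of the initial state allowed by the Bellman inequalities when every intermediate state $(i,U)$ has a value of the form $\pi_{i0}+\sum_{k\in U}\pi_{ik}$.*

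Apply this to the instance on $U$ in which the arcs leaving the depot have costs $c_{ij}$. It shows that $h(i,U)$ is the ALP bound with prices $\pi$ optimized for the state $(i,U)$. The *price-directed policy* with re-optimized prices therefore moves from $(i,U)$ to a city $j\in U$ minimizing the *score*

$$Q(j)=c_{ij}+h(j,U\setminus j).$$

Except in Section 4.2, costs are distances in a symmetric metric space. To *split off* a vertex $v$ of a multigraph is to pair its edges and replace each pair $uv,vw$ by $uw$. This never increases the cost.

**Theorem 2** (Lovász [7])**.** *Any vertex of an Eulerian multigraph can be split off so that the edge-connectivity between every two other vertices is preserved.*

By scaling, this applies to rational edge weights.

A *plan* for $(i,U)$ puts non-negative weights on the pairs of a finite point set containing $U\cup\{i,0\}$. Every cut that splits $U\cup\{i,0\}$ must have weight at least its *demand*, which is $1$ if the cut separates $i$ from $0$ and $2$ otherwise. The next lemma is a form of the known parsimony and monotonicity properties [3, 11].

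**Lemma 3.** *The minimum cost of a plan for $(i,U)$ is $h(i,U)$.*

*Proof.* This is clear for $U=\varnothing$. Otherwise, forgetting directions turns a solution of (1) into a plan.

Conversely, take a plan, which we may assume rational. Give each $v\in U\cup\{i,0\}$ a coincident copy $v'$. Add edges $vv'$ of weight $2$ for $v\in U$, and edges $ii'$, $i'0'$, $0'0$ of weight $1$. Every cut splitting the copies now has weight at least $2$. Split off all the original points and remove the added edge $i'0'$. This leaves a plan $x$ of no greater cost, with degree $2$ on $U$ and degree $1$ at $i$ and $0$. The cut around $U$ forces $x_{i0}=0$.

The capacities $x$ support a unit flow $\phi$ from $i$ to $0$, written with $\phi_{uv}=-\phi_{vu}$. The arc values $(x_{uv}+\phi_{uv})/2$ satisfy (1) at the same cost. □

For $j\in U$ we obtain

$$h(i,U)\le c_{ij}+h(j,U\setminus j),\tag{2a}$$
$$h(j,U\setminus j)\le c_{ij}+h(i,U),\tag{2b}$$
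$$h(i,U\setminus j)\le h(i,U).\tag{2c}$$

For the first two, add the edge $ij$ to a plan. For the third, keep the plan unchanged.

## 3 The Worst-Case Ratio

**Theorem 4.** *For symmetric metric costs, the price-directed tour costs at most $(1+2\ln(n+1))\,z_{HK}$. For every large $n$ there is an instance in the Euclidean plane on which it costs $\Omega(\log n)\,z^*$. Both statements hold however ties are broken.*

### 3.1 Upper Bound

Let the policy pass through the states $(i_t,U_t)$, $t=0,\dots,n$. For $t<n$ let $d_t$ be the distance from $i_t$ to the nearest city of $U_t$. By (2b), that city has score at most $h(i_t,U_t)+2d_t$, and hence so does the chosen city. Telescoping, the tour costs at most $z_{HK}+2\sum_t d_t$.

We finish with a packing argument like that of [9]. Let $d_{(q)}$ be the $q$-th largest of the $d_t$. Since $c_{i_si_t}\ge d_s$ for $s<t$, the cities with the $q$ largest values, together with $i_n$, are pairwise at least $d_{(q)}$ apart. Splitting off all other cities from an optimal Held-Karp solution gives $z_{HK}\ge(q+1)d_{(q)}$. Summing over $q=1,\dots,n$ proves the bound.

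### 3.2 The Instance

Write $\xi_j$ for the abscissa of a city $j$. A *dense* segment carries equally spaced cities, including its endpoints, at a small spacing $\delta$. A *post* is a single city at height $1$.

We define *blocks* $\mathcal B_k$ of width $W_k$, each with a *center* city at abscissa $W_k/2$. Their segments lie on the horizontal axis. Block $\mathcal B_0$ has width $20$ and consists of the dense segment $[0,10]$, with center $(10,0)$. For $k\ge1$ write $W=W_{k-1}$. From left to right, $\mathcal B_k$ consists of:

- the dense segment $[0,10]$;
- a copy of $\mathcal B_{k-1}$ on $[10,\,10+W]$;
- an *isolated* city at $(10+W,0)$;
- the dense segment $[11+W,\,20+W]$;
- a post at $(20+W,1)$, which is the center;
- a copy of $\mathcal B_{k-1}$ on $[20+W,\,20+2W]$;
- an empty interval of length $20$.

Thus $W_k=2W+40=60\cdot2^k-40$. Posts are at least $20$ apart and have abscissa at least $20$. Under a post $w$, the interval $[\xi_w-9,\xi_w+10]$ is dense.

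Fix $k\ge1$, and put $M=W_k$ and $R=10M$. The instance has three parts.

- The *depot* is at $(-R,0)$. With $A=(-R,1)$ and $B=(-R-\sqrt3/2,\,1/2)$ it forms a unit equilateral triangle.
- The *road* lies on the axis. It consists of the dense segment $[-R+1/4,0]$, the axis cities of $\mathcal B_k$ placed on $[0,M]$, and the dense segment $[M,R]$. The posts of $\mathcal B_k$ stand above it.
- The *frame* consists of the dense segment from $A$ to $Z=(0,1)$, and the dense polygonal path through $(R,0)$, $(R,R)$, $(-2R,R)$, $(-2R,1/2)$ and $B$. The city $(R,0)$ is counted with the road.

We take $\delta=1/(4KM)$ for a large absolute integer $K$. On the side ending at $B$, any spacing between $\delta/2$ and $\delta$ will do. There are $O(M^2)$ cities, and $z^*=O(M)$. A *gap* is a maximal open subinterval of $[0,M]$ on the axis that contains no road city and meets no dense segment.

Call a state $(i,U)$ *regular* if, for some road city $f=(p,0)$ with $p\le M$:

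- $U$ consists of the frame, all road cities and posts with abscissa at least $p$, and possibly other posts;
- $i$ is the depot, a road city or a post, and $\xi_i<p$.

In such a state let $L$ be the total length of the frame and of the dense road to the right of $p$. Let $G$ be the total length of the gaps to the right of $p$, and let $m$ be the number of posts with abscissa at least $p$. Define

$$\beta=L+G+2m+\tfrac32,\qquad \gamma=\beta+p.$$

If $p>0$, let $u$ be the rightmost post of $U$ with $\xi_u<p$, or $Z$ if there is none. We abbreviate $h_j=h(j,U\setminus j)$.

### 3.3 Estimating the Bound

**Lemma 5.** *In a regular state:*

*(a) If $p\le0$, then $h_f\le\beta+1$.*

*(b) If $p>0$ and $s=p-\xi_u$, then $h_f$ and $h_u$ are at most $\gamma+\sqrt{1+s^2}-s$. For $s\ge5$ this is at most $\gamma+0.1$.*

*(c) If $p>0$ and the first post with abscissa at least $p$ is at $p+t$, then $h_f\le\gamma+t-1$.*

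*Proof.* Put weight $1$ along the frame and along the axis from $f$ to $(R,0)$. Put weight $1/2$ on the sides of the triangle, and weight $2$ on the vertical edge under each of the $m$ posts. This costs $\beta$. Now add a *link* of weight $1$ from $Z$ to the road:

- In (a), it goes straight down.
- In (b), it runs horizontally to $u$ and then straight to $f$.
- In (c), it runs horizontally to the post at $p+t$ and then straight down, and we delete that post's edge of weight $2$.

The link passes through all posts of $U$ to the left of $p$, and the costs are as claimed.

The edges of weight $1$ form a path $P$ from $A$ to $B$, with a possibly empty tail leading to $f$. Consider a cut, and let $S$ be its side without the depot. If $S$ splits $P$, the cut has weight at least $2$, because the triangle carries one unit of flow between $A$ and $B$. If $S\supseteq P$, the triangle contributes $1$, and the tail contributes another $1$ when $f\notin S$. If $S$ misses $P$, either it contains a post whose edge of weight $2$ is cut, or it meets the tail. In the latter case the tail contributes at least $1$, and at least $2$ when $f\notin S$.

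So this is a plan starting at $f$. In (b) there is no tail and $u\in P$, so it is also a plan starting at $u$. □

For lower bounds we use moat packings, as in [6]. Let $g$ be the Euclidean distance from a city of $U\cup0$, or the $\ell_\infty$ distance from a rectangle containing such a city. A *moat* of width $\rho$ is the set $\{0<g<\rho\}$. In each moat below, the cuts $\{g\le t\}$ with $0<t<\rho$ all have the same demand. It is $1$ for a disc centered at the start or the depot, and $2$ otherwise. The moat's *gain* is $\rho$ times this demand, minus the part of the length $L$ that lies in the moat.

**Lemma 6.** *Take $O(M)$ disjoint moats, each meeting the dense segments in $O(1)$ intervals. If $K$ is large enough, every plan costs at least $L-\eta$ plus the total gain, where $\eta=0.01$.*

*Proof.* Each $g$ is $1$-Lipschitz. The weighted length of a plan inside a moat is therefore at least the integral over $t$ of the weight of the cut $\{g\le t\}$, and so at least the width times the demand.

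Shrink every moat by $\delta$ on both sides. Around each dense city outside the original moats, put a disc with radius half the spacing. Omit the discs that contain the start or lie next to a segment endpoint. All these moats are disjoint. The small discs contribute the dense length outside the original moats, up to $O(\delta)$ per interval. The total loss is $O(M\delta)=O(1/K)$. □

We use the following moats.

- A *post disc* has radius $1$, is centered at a post, and gains $2$.
- An *end disc* of radius $\rho$ is centered at $A$, $B$, $Z$ or $f$. It contains length $\rho$ of the dense segment ending there and no other dense length, so it gains $\rho$.
- A disc of radius $\rho$ around the start or the depot gains $\rho$ if it contains no dense length.
- The *triangle discs* have radius $1/2$ and centers $A$, $B$ and the depot. When $p\ge0$ they gain $3/2$ in total.

We also need to *cover* disjoint intervals $(a_1,b_1),(a_2,b_2),\dots$ of $[0,M]$, listed from right to left, that contain no remaining dense road. Let $s_q=\sum_{q'<q}(b_{q'}-a_{q'})$, and take the moat of width $b_q-a_q$ around the rectangle

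$$[b_q,\,M+s_q]\times[-3-s_q,\,3+s_q].$$

These moats are nested and disjoint. Inside $[0,M]\times[-3,3]$ they occupy only the vertical strips over the intervals. The $q$-th moat contains dense length $b_q-a_q$, all in its right wall. It therefore gains $b_q-a_q$, provided the start is on the frame or has abscissa at most $a_q$.

**Lemma 7.** *Consider a regular state with $p\ge5$ and no post with abscissa in $[p,p+1)$. Up to the error $\eta$:*

*(a) $h_j\ge\gamma-\frac12$ if $j$ is on the frame.*

*(b) $h_j\ge\gamma$ if $j$ is a post with $\xi_j<p$.*

*(c) $h_j\ge\gamma-(\xi_j-p)$ if $j$ is on the road. If $f$ is isolated and $j\ne f$, this improves by $1$.*

*(d) $h_j\ge\gamma-(\xi_j-p)+3$ if $j$ is a post with $\xi_j\ge p+5$.*

*If some post has abscissa in $[p,p+1)$, these bounds hold after subtracting $2$.*

*Proof.* In every case take the post discs of all posts other than $j$ with abscissa at least $p+1$. The possible omission of one disc explains the last sentence.

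For (a), cover $(0,p)$ and all gaps to the right of $p$. Add the unit end disc at $B$ if $j$ lies on $AZ$, and at $A$ otherwise.

For (b), take the triangle discs and the end disc of radius $\xi_j$ at $Z$. Cover $(\xi_j,p)$ and all gaps to the right of $p$.

For (c) and (d), take the triangle discs and the end disc of radius $p$ at $Z$, and cover the gaps to the right of $j$. Relative to $\gamma$, we lose the gaps between $p$ and $\xi_j$. If $f$ is isolated and $j\ne f$, the radius at $Z$ can be raised to $p+1$. In (d) the lost gaps have length at most $\xi_j-p-5$, since the road just before $j$ is dense, and we also lose the post disc of $j$. □

### 3.4 The Policy's Moves

We first show that a salesman on the axis never skips a road city.

**Lemma 8.** *In a regular state with $i$ on the axis, $Q(f)<Q(j)$ for every road city $j\in U\setminus f$.*

*Proof.* Since $c_{ij}=c_{if}+c_{fj}$, inequalities (2a) and (2c) give

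$$Q(f)\le c_{ij}+h(j,U\setminus\{f,j\})\le Q(j).$$

Suppose equality holds. Take a rational optimal solution of (1) for $(j,U\setminus j)$, and view it as a plan $x$. Add the edge $j0$, split off $f$, and remove the added edge. The result is a plan for $(j,U\setminus\{f,j\})$, so the splitting saves nothing. Hence $f$ lies between the two ends of every split pair.

All cities are in the closed upper half-plane, and the depot is the only point of $U\cup0$ on the axis to the left of $f$. Every pair thus uses the edge $f0$, so $x_{f0}=1$. Replace this edge by $fj$. We obtain weights $\bar x$ on $U$ in which every cut has weight at least $2$, with cost

$$h_j+c_{fj}-c_{f0}=h_f-c_{f0}.$$

Adding the edge from $A$ to the depot gives a plan for $(f,U\setminus f)$, so $c_{f0}\le1$.

Now apply the argument of Lemma 6 to $\bar x$, with all demands equal to $2$. Use end discs of radius $1/2$ at $A$, $B$ and $f$, the unit end disc at $Z$, all post discs, and a cover of all gaps. By Lemma 5(a), $\bar x$ costs at least $\beta+1-\eta\ge h_f-\eta$. This contradicts $c_{f0}\ge1/4$. □

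**Lemma 9.** *In a regular state put $r=p-\xi_i$, and put $\ell=\xi_i-\xi_u$ if $p>0$.*

*(a) If $i$ is the city on the axis immediately before $f$ and $r\le1/4$, the policy moves to $f$.*

*(b) Suppose $f$ is the right end of a gap and $\ell\ge r+1$. If $i$ is on the axis, or if $f$ is isolated and $r\ge10$, the policy moves to $f$.*

*(c) If $f$ is the right end of a gap, $u$ is a post, $\ell\ge10$ and $r\ge\ell+1$, the policy moves to $u$.*

*In each case the minimizer of the score is unique.*

*Proof.* When $i$ is on the axis, Lemma 8 excludes all road cities other than $f$. We suppress the error $\eta$ and at most two errors $\delta\le0.01$ in each comparison, since every margin below exceeds $0.1$.

*Case 1: $p<5$.* Only (a) can apply. Let $\lambda=\sqrt{1+\max(p,0)^2}$. Lemma 5 gives $Q(f)\le\beta+\lambda+1/4$.

For a post $j$, take the other post discs and cover the gaps to the right of $j$. The gaps to its left have length at most $\xi_j-19$, and $c_{ij}\ge\xi_j-5$. Thus $Q(j)\ge\beta+10$, while $Q(f)<\beta+6$.

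For $j$ on the frame, take all post discs and cover all gaps. Add the unit end disc at $A$ or $B$, chosen as in Lemma 7(a). Add a second unit end disc, at $f$ if $p\ge-R+3$ and at $Z$ otherwise. This gives $h_j\ge\beta+1/2$. Since $c_{ij}\ge\lambda$, we get $Q(j)\ge Q(f)+1/4$. If the disc at $Z$ is needed but contains $j$, omit it. In that event $c_{ij}\ge R-4$, which more than compensates.

*Case 2: some post $w\in U$ has $t=\xi_w-p\in(-5,5)$.* The road is dense around $f$, so only (a) can apply, and $r=\delta$. Lemma 5(b) gives $Q(f)\le\gamma+1$.

Frame cities and the other posts to the left are at distance at least $14$, so Lemma 7 excludes them. For another post to the right, the road before it is dense for length $9$ rather than $5$. The proof of Lemma 7(d) then gives it a score of at least $\gamma+5$.

It remains to exclude $w$, for which $c_{iw}=\sqrt{1+t^2}$. Take the triangle discs and the discs of the posts to the right of $w$, and cover the gaps to the right of $p$. Add discs of radius $1/2$ at $w$ and $f$, and the end disc of radius $\min(p,\xi_w)-1/2$ at $Z$.

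If $t<0$, this gives $h_w\ge\gamma+t+1/2$. Lemma 5(b) gives $h_f\le\gamma+\sqrt{1+t^2}+t$, so $Q(w)\ge Q(f)+1/2$.

If $t\ge0$, the same moats give $h_w\ge\gamma-2+1/2$. Alternatively, replace the last three discs by one of radius $p$ at $Z$ and one of radius $\min(t,1)$ at $w$. This gives $h_w\ge\gamma-2+\min(t,1)$. By Lemma 5, $h_f\le\gamma+\min(t-1,\,0.1)$. Therefore

$$Q(w)-Q(f)\ge\begin{cases}\sqrt{1+t^2}-t-\frac12,&0\le t\le\frac12,\\ \sqrt{1+t^2}-1,&\frac12\le t\le1,\\ \sqrt2-1.1,&t\ge1.\end{cases}$$

Each expression is at least $\sqrt5/2-1>0.1$.

*Case 3: $p\ge5$ and no post of $U$ has abscissa in $(p-5,p+5)$.* This includes all instances of (b) and (c). Here $\ell+r\ge5$, so $\ell\ge r+1$ in (a) as well. Every frame city is at distance at least $\xi_i$ from $i$. Lemma 7 gives the following lower bounds on scores:

- $\gamma+\ell-1/2$ for frame cities and posts to the left of $p$, improved to $\gamma+\ell+19$ for those other than $u$ when $u$ is a post;
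- $\gamma+r$ for road cities, improved to $\gamma+r+1$ for those other than $f$ when $f$ is isolated;
- $\gamma+r+3$ for posts to the right of $p$.

By Lemma 5(b), $Q(f)\le\gamma+r+0.2$ in (a) and (b), and $Q(u)\le\gamma+\ell+0.2$ in (c). The claims follow. □

*Proof of the lower bound in Theorem 4.* By Lemma 9(a), the policy walks along the road from the depot to the origin.

Suppose it stands, in a regular state, at the first city of an otherwise unvisited copy of $\mathcal B_q$. We claim that it visits that copy before any other city, ends at its center in a regular state, and travels at least $10q2^q$. For $q=0$ this is Lemma 9(a).

For $q\ge1$, write $W=W_{q-1}$. The policy walks to the first copy of $\mathcal B_{q-1}$ and, by induction, finishes it at its center. Now $r=W/2$ and $\ell\ge W/2+10$, so by Lemma 9(b) it moves to the isolated city. Lemma 9(b) next takes it across the unit gap. Lemma 9(a) then takes it to the second copy, leaving the central post unvisited.

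It finishes the second copy at its center. Now $u$ is the central post, $\ell=W/2$ and $r\ge W/2+20$. By Lemma 9(c) it moves back to $u$. The two long moves have total length at least $W\ge10\cdot2^q$, which completes the induction.

The tour thus costs at least $10k2^k$, while $z^*=O(2^k)$ and there are $O(4^k)$ cities. Given $n$, choose the largest admissible $k$ and place the remaining cities on the top side of the frame. This affects none of the estimates. □

## 4 Other Policies and Cost Structures

Table 1 compares Theorem 4 with three variations. The linear upper bounds are immediate, because under the triangle inequality no arc costs more than $z^*$.

| Policy | Costs | Worst-Case Ratio |
|---|---|---|
| Price-directed | Symmetric metric, or Euclidean plane | $\Theta(\log n)$ |
| Depth $d$, ties to the shortest first move | Euclidean plane, repeated points allowed | $\Omega(\log(n/d))$ |
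| Price-directed | Asymmetric, triangle inequality | $\Theta(n)$ |
| Sampling from one LP solution | Graph metric | $\Theta(n)$ in expectation |

Table 1: Worst-case ratios of policies guided by the Held-Karp bound.

### 4.1 Deeper Lookahead

The *depth-$d$ policy* considers all sequences of $d$ unvisited cities, or of all unvisited cities if fewer remain. It minimizes the length of the sequence plus $h$ at the resulting state, and makes the first move. Among optimal sequences it takes one whose first move is shortest.

**Proposition 10.** *If $n/d$ is a large integer, there is an instance in the Euclidean plane, with repeated points, on which the depth-$d$ policy costs $\Omega(\log(n/d))\,z^*$.*

*Proof.* Take the instance of Theorem 4 with $n/d$ cities, and replace each city other than the depot by $d$ coincident copies. By Lemma 3 and (2), $h$ depends only on the current location and the set of other unvisited locations.

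Suppose $s<d$ copies remain at the current location, and all other unvisited locations have $d$ copies. Every sequence must reach a new location. If the first one is $j$, then (2a) shows that the sequence has value at least the original score $Q(j)$. This value is attained by the $s$ remaining copies followed by $d-s$ copies of $j$.

The policy therefore finishes the current location and then moves to a minimizer of $Q$. That minimizer is unique throughout the execution analyzed in Section 3.4. □

For fixed $\varepsilon>0$, looking $n^{1-\varepsilon}$ moves ahead thus still leaves a logarithmic lower bound.

### 4.2 Asymmetric Costs

**Proposition 11.** *There are non-negative asymmetric costs satisfying the triangle inequality on which the price-directed policy costs $\Omega(n)\,z^*$, however ties are broken.*

*Proof.* We start from the familiar half-integral solution on four nodes. On $\mathbb Z_4$, give the steps $+1$, $+2$, $+3$ costs $3$, $2$, $5$. These satisfy the triangle inequality.

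Consider the circulations that send at least one unit into each node and into the set $\{1,3\}$. Every arc costs at least $2$, and every odd step costs at least $3$. Such a circulation therefore costs at least $10$. Equality requires unit inflows, no steps $+3$, and total weight $2$ on the steps $+1$. Flow conservation then forces weight $1/2$ on every step $+1$ and $+2$.

Consequently, requiring any one arc out of $0$ to have weight at least $1$ raises the optimum of this fixed LP. Let $\Delta\in(0,1]$ be a lower bound on the increase.

Replace node $0$ by a cluster $v_1,\dots,v_{q+1}$, where $q=n-3$ and $v_{q+1}$ is the depot. Costs between the cluster and $\{1,2,3\}$ are those of node $0$. Choose $\Delta>\epsilon_1>\dots>\epsilon_q>\Delta/2$. The arc from $v_a$ to $v_b$ costs $0$ if $a<b$ and $\epsilon_b$ if $a>b$. The triangle inequality still holds, and $z^*\le12$.

Suppose the salesman is at $v_a$, with $v_1,\dots,v_{a-1}$ and $1,2,3$ unvisited. For $b<a$, the bound after a move to $v_b$ is exactly $10$. It is at least $10$ by contracting the cluster. It is attained by the half-integral solution followed by the remaining cluster cities in increasing order. So $Q(v_b)=10+\epsilon_b$.

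Contracting the cluster also shows that the cities $1,2,3$ have scores of at least $10+\Delta$. The policy therefore visits $v_q,v_{q-1},\dots,v_1$ and pays at least $q\Delta/2$. □

### 4.3 One LP per Step

A cheaper rule solves (1) once at the current state and moves to $j$ with probability $x_{ij}$.

**Proposition 12.** *There are graph metrics on which this rule has expected cost $\Omega(n)\,z^*$, whichever optimal solutions of (1) it uses.*

*Proof.* Join vertices $s$ and $t$ by three paths of $4m$ unit edges, with $m\ge6$. Put the depot at the midpoint of the first path, and let $C$ be the cycle formed by the other two. Then $n=12m-2$ and $z^*\le16m$.

In an *early* state the salesman has walked from the depot toward $t$ without reaching it. In a *late* state he has visited the interior of that half-path and an arc of $C$. This arc lies within distance $m$ of $t$ and has $i$ as an end. Call the edges from the depot to $i$ in an early state, or to $t$ in a late state, *spent*.

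Weight $1$ on every unspent edge is a plan. (In the initial state, also join the start to the depot at zero cost.) Route any optimal solution of (1) along shortest paths to obtain edge weights $\bar x$. We claim that $\bar x$ equals this plan.

A *run* is a path whose interior vertices are unvisited and have degree two in the graph. Any two of its edges have total weight at least $2$. A run of at least three edges therefore has weight at least its length, with equality only if all its weights are $1$.

In an early state the unspent edges form four runs. If the run from $i$ to $t$ has fewer than three edges, instead pair each of its edges with its own spent edge, forming a cut of demand $1$.

In a late state the path from $s$ to the depot is a run. On each arc of $C$ from $i$ to $s$, the last $3m-1$ edges form a run, and there are at most $2m+1$ other edges. Pair these with distinct initial edges of the run, leaving a run of at least three edges. The vertices between a pair include an unvisited city and exclude $i$, so they give a cut of demand $2$. If they include $t$, extend the set along the spent path up to a spent edge used by no other pair. At most $m$ of the $2m$ spent edges are needed.

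In both cases we have inequalities on disjoint edge sets whose right-hand sides sum to the number of unspent edges. All are therefore tight, and unused spent edges have weight zero. A routed path that uses one spent edge uses them all, so all spent edges have weight zero. Each paired edge then has weight at least $1$: directly in an early state, and by pairing it instead with an edge of the leftover run in a late state. This proves the claim.

An unvisited city has degree $2$ in (1), so no routed path passes through one that has only two unspent edges. By symmetry we may assume the first move is toward $t$. The salesman then continues along the first path and enters $C$ at $t$ or a neighbor of $t$.

In a late state, let $v,w$ be the unvisited neighbors of the visited arc. Ignoring directions, the claim gives

$$x_{iv}+x_{vw}=x_{iw}+x_{vw}=x_{iv}+x_{iw}=1.$$

So $v$ and $w$ are each chosen with probability $1/2$. If the arc has $q$ vertices, one of them is at distance $q$. The state is late for every $q<m$, so the expected cost is at least $\sum_{q<m}q/2=\Omega(m^2)$. □

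## 5 Conclusions

Although the ALP bound is within a constant factor of the cost-to-go on symmetric metrics, its re-optimized price-directed policy has the same worst-case order as the nearest neighbor rule. The failure appears in the plane and survives deep lookahead.

We have not determined the leading constant in Theorem 4. We also do not know whether one price vector, computed in polynomial time and then held fixed, can direct a constant-factor tour. Finally, our symmetric examples rely on the relaxation's willingness to pay for a cycle in place of a path. It would be interesting to know whether a tractable strengthening of (1) removes this effect well enough to give its one-step policy a constant ratio.
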